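# The Cost of a Round

Claude

*Autonomous unpublished manuscript*

## Sample Splitting Is Optimal for Batched Adaptive Queries

**Abstract.** An analyst who asks $k$ statistical queries in $r$ adaptive rounds can be answered to accuracy $\alpha$ with $O(r\log k/\alpha^2)$ samples, by spending fresh data on each round. Earlier lower bounds capture either the factor $r$ or the factor $\alpha^{-2}$, but not their product. We prove that every mechanism needs
$$\Omega\Big(\frac{\log k+r\log(1+\alpha\sqrt k/r)}{\alpha^2}\Big)$$
samples. Sample splitting is therefore optimal up to a constant whenever $k\ge(r/\alpha)^{2+\Omega(1)}$. The attack uses rejection sampling to erase the information held by sample points that it identifies in the middle of a batch. As a consequence, $T$ adaptive Euclidean mean queries have dimension-free sample complexity $\Theta(T/\varepsilon^2)$. The same rate holds when the analyst is gradient descent on a convex Lipschitz loss and the estimator has first-order access to the data. At the usual horizon $T=\varepsilon^{-2}$, this raises Livni's lower bounds of $\varepsilon^{-3}$ for general analysts and $\varepsilon^{-2.5}$ for gradient descent to the optimal $\varepsilon^{-4}$.

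## 1 Introduction

A study that runs in $r$ stages can avoid overfitting by cutting its data into $r$ parts and using each part once. If it asks $k$ bounded queries in total, accuracy $\alpha$ costs $O(r\log k/\alpha^2)$ samples. When each stage asks a single query this is wasteful, since noise addition brings the dependence on $r$ down to $\sqrt r$. Many procedures, however, ask a large batch of queries at every stage.

**A running example.** Gradient descent on a convex Lipschitz objective reaches accuracy $\varepsilon$ in about $T=\varepsilon^{-2}$ steps. Suppose each population gradient must be estimated from data to within $\varepsilon$. A step is then one round, with one query per coordinate. Fresh minibatches use about $\varepsilon^{-4}$ samples, and Livni (2024) asked how many are actually needed. More generally:

> *If each round contains many queries, can any reuse of the data do better than discarding it?*

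**Erasure by rejection.** Fingerprinting attacks identify sample points from the answers and make later queries vanish on them. Batching obstructs this, because a point identified early in a batch remains useful to the mechanism for the rest of that batch.

We remove its usefulness after the fact. The analyst reads the answers one at a time and ignores some of them. It chooses which to ignore so that, among the remaining queries, the identified points say nothing about the right answer. Erasing $m$ points retains an $e^{-O(m\alpha^2)}$ fraction of the queries. One large batch can therefore consume about $\log k/\alpha^2$ sample points, which is what splitting spends on it.

**Main results.**

1. **The sample complexity of batched queries.** Theorem 4.3 gives the lower bound in the abstract for all $k$, $r$ and small $\alpha$. It applies to every mechanism, with no assumption on running time or on closeness to empirical means. It matches splitting up to a constant for $k\ge(r/\alpha)^{2+\Omega(1)}$, and up to $\log k$ for all $k\ge(r/\alpha)^2$.
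2. **Vector queries.** Estimating $T$ adaptively chosen means in Euclidean norm takes $\Theta(T/\varepsilon^2)$ samples (Theorem 5.1). The lower bound holds for gradients of one fixed, known convex loss (Corollary 5.2).
3. **Gradient descent as the analyst.** For every step size, a first-order oracle needs $\Theta(T/\varepsilon^2)$ samples to supply $T$ accurate gradients to gradient descent (Theorem 5.3).

## 2 Related work

**Upper bounds.** Dwork et al. (2015a) introduced the model. Their EffectiveRounds algorithm attains $O(r\log k/\alpha^2)$ even when the round boundaries are hidden. For fully adaptive queries, Bassily et al. (2016) obtained $\widetilde O(\sqrt k/\alpha^2)$ through differential privacy. Liu et al. (2026) bound the number of rounds of a program statically in order to choose among such mechanisms. Our upper bound for vectors combines the check-and-retry scheme of EffectiveRounds with the description-length argument of Dwork et al. (2015b).

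**Fingerprinting lower bounds.** Hardt and Ullman (2014) defeat $n$ samples in $O(n)$ rounds, so linear dependence on $r$ is known at constant accuracy. Diluting their attack gives order $r/\alpha$. Steinke and Ullman (2015) use interactive fingerprinting codes, which yield $\Omega(\sqrt k/\alpha)$ for unrestricted rounds. Nissim et al. (2018) obtain $\Omega(\sqrt k/\alpha^2)$ for mechanisms with post hoc generalization. The accuracy gap for unrestricted rounds is taken up by Gribelyuk et al. (2026). In that regime our bound reduces to the known one.

We take the accuse-and-mask architecture and the one-time-pad reduction from Hardt–Ullman and Steinke–Ullman. Our correlation identity is a form of the fingerprinting lemma (Tardos, 2003; Bun, Ullman and Vadhan, 2014; Dwork et al., 2015c). The new ingredient is erasure inside a batch.

**Bounded rounds and gradient estimation.** Livni (2024) proved an $\Omega(\sqrt r/\alpha^2)$ bound for batched analysts. He deduced that $\varepsilon^{-2}$ gradients requested by a general analyst need $\Omega(\varepsilon^{-3})$ samples. For gradient descent itself he proved $\widetilde\Omega(\varepsilon^{-2.5})$, assuming both first-order access and post hoc generalization. The bounded-round attacks of Lyu and Talwar (2024, Theorems 2 and 3) give order $\sqrt r\log k/(\alpha^2\log(1/\alpha))$ and work on much smaller domains than ours.

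| Problem | Earlier lower bounds | Tight rate proved here |
|---|---|---|
| $r$ rounds, $k$ large | $r/\alpha$ and $\sqrt r\log k/(\alpha^2\log\frac1\alpha)$ | $r\log k/\alpha^2$ |
| $\varepsilon^{-2}$ gradients, general analyst | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ |
| Gradient descent, first-order oracle | $\varepsilon^{-2.5}$ up to logarithms, assuming post hoc generalization | $\varepsilon^{-4}$ |

Embedding an analyst in a convex loss is also Livni's strategy. Hiding unused directions by a random rotation is standard in oracle complexity (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016).

## 3 Analysts and mechanisms

Write $q(P)=\mathbb E_{z\sim P}\,q(z)$. Logarithms are natural.

**Definition 3.1 (Query games).** A randomized mechanism holds $n$ independent draws from a distribution $P$ on a finite domain $\mathcal X$. An analyst, who may know $P$ but does not see the sample, chooses queries as functions of earlier answers.

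- In the *scalar game*, the analyst submits at most $k$ functions $q:\mathcal X\to[-1,1]$ in at most $r$ batches. An answer $a$ is $\alpha$-accurate if $|a-q(P)|\le\alpha$.
- In the *vector game*, the analyst submits $T$ functions from $\mathcal X$ to the Euclidean unit ball of $\mathbb R^B$, one at a time. An answer is $\varepsilon$-accurate if $\|a-q(P)\|\le\varepsilon$.

A mechanism *succeeds* if, for every $P$ and every analyst, all its answers are accurate with probability at least $2/3$. Let $n_{\rm sc}(k,r,\alpha)$ and $n_{\rm vec}(T,\varepsilon)$ be the least sample sizes at which a successful mechanism exists for every finite domain and, in the vector game, every $B$.

A general mechanism reads each query in full. Following Hardt and Ullman, we call a mechanism *natural* if it reads each query only at the sample points.

**Definition 3.2 (First-order oracle).** Let $f(\cdot,z)$ be convex and $1$-Lipschitz on $\mathbb R^D$. Fix a subgradient selection $\nabla f$, and put $\nabla F(w)=\mathbb E_{z\sim P}\nabla f(w,z)$.

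A *first-order oracle* is a randomized algorithm that holds a sample $z_1,\dots,z_n$ but is not given $f$ or $P$. At step $t$ it receives $w_t$ together with $f(w_t,z_i)$ and $\nabla f(w_t,z_i)$ for all $i$. It returns a vector $\hat g_t$, which may depend on everything it has seen. Gradient descent sets
$$w_1=0,\qquad w_{t+1}=w_t-\eta\hat g_t .$$
The oracle *succeeds* if, for every $f$ and $P$, with probability at least $2/3$ we have $\|\hat g_t-\nabla F(w_t)\|\le\varepsilon$ for all $t\le T$.

## 4 Tracing inside a batch

### 4.1 Erasing a fixed set

Fix $\alpha\le1/64$ and put $\Delta=32\alpha\le1/2$. Fix an integer $m$ with $m\Delta^2\ge1$, and put $\gamma=e^{-4m\Delta^2}$. For a finite set $A$ and $u\in\{\pm1\}^A$, let
$$\pi_\theta(u)=\prod_{x\in A}\frac{1+\theta u_x}{2}$$
be the law of independent signs with mean $\theta$. Let $\mu_A$ be uniform on $\{u:|\sum_xu_x|\le2\sqrt m\}$.

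**Lemma 4.1 (Erasure).** *If $|A|\le m$ and $|\theta|\le\Delta$, then for every $u$,*
$$p_A(\theta,u):=\gamma\,\frac{\mu_A(u)}{\pi_\theta(u)}\le1 .$$

Suppose we draw $u\sim\pi_\theta$ and keep it with probability $p_A(\theta,u)$. Whatever $\theta$ is, the draw is kept with probability exactly $\gamma$, and a kept draw has law $\mu_A$. Thus the kept signs carry no information about $\theta$.

### 4.2 The attack

The population is uniform on $[N]$. There are $r$ rounds of $B$ queries each. Set
$$k=rB,\qquad K=\lfloor\gamma k/4\rfloor,\qquad \tau=15\sqrt{\frac{KN}{rm}},\qquad \varphi(\theta)=1-\frac{\theta^2}{\Delta^2}.$$
Independently for each $j\in[k]$, the analyst draws a bias $\theta_j$ uniformly from $[-\Delta,\Delta]$, signs $\sigma_j\in\{\pm1\}^N$ from $\pi_{\theta_j}$, and an independent uniform $V_j\in[0,1]$.

**Algorithm 1 (Batched tracing).** Every point starts unaccused, with score zero. In round $t$:

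1. Let $M_t$ be the set of points accused in earlier rounds. Submit $q_j(x)=\sigma_j(x)\mathbf 1\{x\notin M_t\}$ for all $j$ in this round.
2. Receive the answers $a_j$, and put $b_j=\operatorname{sign}(a_j)\in\{\pm1\}$.
3. Go through the queries of the round in order. Let $A_j$ be the set of points accused in this round before query $j$.
   - Call $j$ *live* if $|A_j|\le m$. A live query *passes* if $V_j\le p_{A_j}(\theta_j,\sigma_j|_{A_j})$.
   - The first $K$ passing queries of the whole game are *scored*. If $j$ is scored, add
   $$b_j\,\varphi(\theta_j)\,\frac{\sigma_j(x)}{1+\theta_j\sigma_j(x)}$$
   to the score of every unaccused $x$. Then accuse every point whose score has reached $\tau$.

Let $I\subseteq[N]$ be the set of sampled points. Call a mechanism *local* if its answers in round $t$ depend only on its sample, its coins, the masks $M_1,\dots,M_t$, and the values on $I$ of the queries submitted so far. Every natural mechanism is local.

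**Proposition 4.2 (Tracing).** *Suppose that*
$$N\ge rm,\qquad N\alpha^2\ge2\log(100Nk),\qquad K\ge10^4\Delta^2Nrm.\tag{1}$$

*(i) Against Algorithm 1, every local mechanism with $n\le rm/4$ samples gives more than $K/32$ answers that are not $\alpha$-accurate, with probability at least $7/8$.*

*(ii) For every mechanism on the domain $[N]\times\{\pm1\}^k$ with $n\le rm/4$ samples, some distribution and some analyst force the same conclusion. The analyst uses $r$ batches of $B$ queries with values in $\{0,\pm1\}$.*

*Proof idea.* Scores of unsampled points are martingales, so few of those points are accused. The total number of accusations is then at most $rm/2$, and at least half the rounds stay live throughout. On scored queries, erasure cancels the contribution of $A_j$ to the likelihood of $\theta_j$. Accurate answers must therefore correlate with the sampled points not yet accused, whose scores gain about $K/\Delta$ in total. But each score freezes near $\tau$, and $n\tau$ is too small. Appendix B gives the proof.

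### 4.3 Why splitting cannot be improved

**Theorem 4.3 (Lower bound for $r$ rounds).** *There is an absolute constant $c>0$ such that, for all $1\le r\le k$ and $0<\alpha\le1/64$,*
$$n_{\rm sc}(k,r,\alpha)\ \ge\ \frac c{\alpha^2}\Big[\log(2k)+r\log\Big(1+\frac{\alpha\sqrt k}{r}\Big)\Big].$$

**Corollary 4.4 (Optimality of splitting).** *For each fixed $\kappa>0$, if $\alpha\le1/64$ and $k\ge(r/\alpha)^{2+\kappa}$, then*
$$n_{\rm sc}(k,r,\alpha)=\Theta_\kappa\big(r\log k/\alpha^2\big).$$

*Proof.* The hypothesis gives $\alpha\sqrt k/r\ge k^{\kappa/(4+2\kappa)}$, so Theorem 4.3 gives the lower bound. For the upper bound, answer each round by empirical means on $\lceil2\log(6k)/\alpha^2\rceil$ fresh points. Hoeffding's inequality and a union bound over the $k$ queries show that this succeeds. ∎

**Reading the bound.** The exponent $2$ in the corollary cannot be lowered. At constant $\alpha$ and $k=r^{2-\Omega(1)}$, the $\widetilde O(\sqrt k)$ mechanism of Bassily et al. beats splitting. Theorem 4.3 also shows that the fully adaptive lower bound $\sqrt k/\alpha$ already holds with only $\lceil\alpha\sqrt k\rceil$ rounds.

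## 5 Vector queries and gradient descent

### 5.1 Arbitrary analysts

Taking $m\approx\Delta^{-2}$ makes $\gamma$ a constant. The attack then spoils a constant fraction of the answers, which is visible in Euclidean norm.

**Theorem 5.1 (Vector queries).** *For all $T\ge1$ and $0<\varepsilon\le1/12800$,*
$$n_{\rm vec}(T,\varepsilon)=\Theta(T/\varepsilon^2).$$
*A natural mechanism attains the upper bound. The lower bound holds in dimension $B=O\big((T+\log(1/\varepsilon))/\varepsilon^2\big)$.*

**Corollary 5.2 (Gradients of a known loss).** *For all $T\ge1$ and $\varepsilon\le10^{-5}$, there is a convex $1$-Lipschitz loss for which estimating population gradients to accuracy $\varepsilon$, at $T$ adaptively chosen points of the unit ball, requires $\Omega(T/\varepsilon^2)$ samples. The estimator may know the loss completely.*

*Proof.* The attack behind Theorem 5.1 uses queries from the finite set $\mathcal Q$ of all maps $\mathcal X\to\{0,\pm B^{-1/2}\}^B$. On $\mathbb R^{\mathcal Q}\times\mathbb R^B$, define
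$$f(w,z)=2^{-1/2}\max_{q\in\mathcal Q}\big\langle w,(e_q,q(z))\big\rangle .$$
At $w=(e_q,0)$ the maximizer is unique and the gradient is $2^{-1/2}(e_q,q(z))$. An $\varepsilon$-accurate gradient therefore answers $q$ to accuracy $\sqrt2\,\varepsilon$. ∎

### 5.2 Gradient descent as the analyst

**Theorem 5.3 (Gradient descent).** *There is an absolute constant $c>0$ such that, for all $T\ge1$, $\varepsilon\le10^{-5}$ and $\eta>0$, there is a dimension $D$ in which no first-order oracle with $n\le cT/\varepsilon^2$ samples succeeds. If $\eta\le1/2$ and $\eta\varepsilon T\le1/2$, the same holds for gradient descent projected onto the unit ball. Conversely, $O(T/\varepsilon^2)$ samples suffice in every dimension.*

For the usual choices $\eta=\Theta(\varepsilon)$ and $T=\Theta(\varepsilon^{-2})$, apply the theorem to the first $\min\{T,\lfloor1/(2\eta\varepsilon)\rfloor\}$ steps. The sample complexity is $\Theta(\varepsilon^{-4})$, with or without projection.

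*Proof idea.* The loss is a maximum of affine functions, one for each possible history of the vector game. The slope of the active piece has two parts. One cancels the current iterate, and the other is the next query, written in fresh coordinates. After a step, the iterate is essentially the oracle's last answer. That answer activates the piece containing the analyst's reply. Appendix C gives the construction.

## 6 Discussion

**Rounds and queries.** Reusing data can pay when queries are few compared with the square of the number of rounds. Once $k$ exceeds $(r/\alpha)^2$ by a polynomial factor, each round costs as much as an independent study, including the logarithmic term for multiple comparisons.

**Scope.** These are worst-case bounds, and the constants are not optimized. As in earlier unconditional attacks, the analyst knows the population and the domain is exponential in $k$. Theorem 5.3 uses a nonsmooth loss in very high dimension. It concerns the accuracy of the gradients and does not bound excess risk, which stochastic gradient descent controls with $O(\varepsilon^{-2})$ samples.

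**Open directions.** We do not determine the rate for gradient descent when the oracle can inspect the sampled losses away from the iterates. Corollary 5.2 allows such oracles, but it uses a different analyst. It also remains to find the smallest domain on which splitting is optimal, and the rate of gradient estimation for smooth losses.

# Appendix

**Organization.** Appendix A lists standard tools. Appendix B proves the results of Section 4, and Appendix C proves those of Section 5.

## A Preliminaries

We use the following classical inequalities.

- **Bounded differences.** If changing the $i$th of several independent inputs changes $Y$ by at most $d_i$, then $\Pr(Y-\mathbb EY\ge s)\le\exp(-2s^2/\sum_id_i^2)$. Hoeffding's inequality is the case of a sum.
- **Chernoff.** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Fano.** If $J$ is uniform on $[k]$ and $Y\sim Q_J$, then for any law $Q_0$, every estimator of $J$ is correct with probability at most $(\max_j\mathrm{KL}(Q_j\|Q_0)+\log2)/\log k$.
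- **Pinsker.** Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

**Lemma A.1 (One round; folklore).** *For $\alpha\le1/64$, we have $n_{\rm sc}(k,1,\alpha)\ge\log(2k)/(110\alpha^2)$.*

*Proof.* On $\{\pm1\}^k$, let $P_0$ be uniform. Let $P_j$ be the product law whose $j$th coordinate has mean $3\alpha$ and whose other coordinates have mean zero. Then $\mathrm{KL}(P_j^n\|P_0^n)\le9n\alpha^2$, and accurate answers to the coordinate queries identify the law. For $k\ge8$, Fano's inequality gives $9n\alpha^2\ge\frac13\log k$. For $k<8$, Pinsker's inequality applied to $P_0$ and $P_1$ gives $9n\alpha^2\ge2/9$. ∎

## B Tracing inside a batch

### B.1 Proof of Lemma 4.1

By Chebyshev's inequality, the support of $\mu_A$ contains at least $3/4$ of $\{\pm1\}^A$. Off this support, $p_A=0$. On it, the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives
$$\frac{\mu_A(u)}{\pi_\theta(u)}\le\frac43\prod_{x\in A}(1+\theta u_x)^{-1}\le\frac43\exp\big(2\Delta\sqrt m+m\Delta^2\big)\le e^{4m\Delta^2}.$$
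The last step uses $m\Delta^2\ge1$. ∎

### B.2 Proof of Proposition 4.2

**(i) Local mechanisms.** Condition on the sample and the mechanism's coins. Let $\chi_j$ indicate that query $j$ is scored, so that $\sum_j\chi_j\le K$. Write
$$\ell_j(x)=\frac{\sigma_j(x)}{1+\theta_j\sigma_j(x)}.$$
Then $|\ell_j(x)|\le2$. Given $\theta_j$, this variable has mean zero and second moment $1/(1-\theta_j^2)\le4/3$.

For $j$ in round $t$, let $\mathcal G_j$ be generated by

- the variables $(\theta_i,\sigma_i,V_i)$ for all $i<j$, and
- the signs $\sigma_i(x)$ for all $i$ in round $t$ and all $x\in I\setminus M_t$.

These $\sigma$-fields increase with $j$. The sets $M_t$ and $A_j$, the number of queries scored before $j$, and the sign $b_j$ are all $\mathcal G_j$-measurable. For $b_j$ this uses locality.

The variables belonging to different queries are independent, and $M_t$ is determined by earlier rounds. Hence, given $\mathcal G_j$, the bias $\theta_j$ has density proportional to $\pi_\theta(\sigma_j|_{I\setminus M_t})$ on $[-\Delta,\Delta]$. Given also $\theta_j$, the other signs of query $j$ are independent with mean $\theta_j$, and $V_j$ is independent and uniform.

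*Step 1 (few accusations).* Fix $x\notin I$. If $x$ is unaccused before query $j$, then $x\notin A_j$, so $\chi_j$ does not involve $\sigma_j(x)$. The score of $x$ is therefore a martingale, and its final second moment is at most $4K/3$. Since the score freezes on accusation,
$$\Pr(x\text{ is accused})\le\frac{4K}{3\tau^2}\le\frac{rm}{160N}.$$
By Markov's inequality, at most $rm/4$ unsampled points are accused, except with probability $1/40$. As $|I|\le rm/4$, on this event
$$\text{at most }rm/2\text{ points are accused in total.}\tag{2}$$

*Step 2 (enough scored queries).* The mechanism sees the whole batch, so $A_j$ may depend on the signs of query $j$. We handle this by a union bound.

A *schedule* is a set of at most $rm/2$ distinct points, each with an accusation time in $[k]$. There are at most $(Nk+1)^{rm/2}$ schedules. Fix one, and define the sets $A_j$ and the live and passing queries from it. A round containing a query that is not live has more than $m$ accusations. Hence at least $k/2$ queries are live.

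By Lemma 4.1, the live queries pass independently with probability $\gamma$, and the pattern of passes is independent of the biases. The expected number of passes is at least $\gamma k/2\ge2K$. So at least $K$ queries pass, except with probability $e^{-K/4}$.

For the first $K$ passing queries, the values $|\theta_j|/\Delta$ are independent and uniform on $[0,1]$. Their sum is at least $3K/8$, except with probability $e^{-K/32}$.

By (1), $K\ge10^7rm\log(100Nk)$, so $2(Nk+1)^{rm/2}e^{-K/32}\le1/100$. Outside an event of this probability, both conclusions hold for every schedule. Under (2) they apply to the realized accusations, and give
$$\sum_j\chi_j=K,\qquad\sum_j\chi_j|\theta_j|\ge\frac{3K\Delta}8.\tag{3}$$

*Step 3 (accuracy forces correlation).* Put $\lambda_t=1-|M_t|/N$. Condition on earlier rounds and on $\theta_j$, apply Hoeffding's inequality, and take a union bound over $j$. Except with probability $2ke^{-N\alpha^2/2}\le1/50$,
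$$|q_j(P)-\lambda_t\theta_j|\le\alpha\quad\text{for every round }t\text{ and every query }j\text{ in it.}\tag{4}$$
Under (2), $\lambda_t\ge1/2$. So an accurate answer has $b_j=\operatorname{sign}\theta_j$ whenever $|\theta_j|>4\alpha$. It follows that every accurate answer satisfies
$$b_j\theta_j\ge|\theta_j|-8\alpha=|\theta_j|-\Delta/4 .$$
Every answer, accurate or not, satisfies $b_j\theta_j\ge|\theta_j|-2\Delta$. If at most $K/32$ answers are inaccurate, then (3) gives
$$\sum_j\chi_jb_j\theta_j\ge K\Delta\Big(\frac38-\frac14-\frac1{16}\Big)=\frac{K\Delta}{16}.\tag{5}$$

*Step 4 (the fingerprinting identity survives erasure).* Let $R_j=I\setminus(M_t\cup A_j)$ be the set of sampled points unaccused before query $j$. Define
$$Z_j=\chi_jb_j\Big(\varphi(\theta_j)\sum_{x\in R_j}\ell_j(x)+\varphi'(\theta_j)\Big).$$
We claim that $\mathbb E[Z_j\mid\mathcal G_j]=0$. This is immediate if $j$ is not live or if $K$ queries have already been scored.

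Otherwise write $A=A_j$, $u=\sigma_j|_{A\cap I}$ and $v=\sigma_j|_{R_j}$. The conditional density of $\theta_j$ is proportional to $\pi_\theta(u)\pi_\theta(v)$. Given $\mathcal G_j$ and $\theta_j=\theta$, the query passes with probability
$$\sum_{u'\in\{\pm1\}^{A\setminus I}}\pi_\theta(u')\,\frac{\gamma\,\mu_A(u,u')}{\pi_\theta(u)\pi_\theta(u')}=\frac{\gamma\sum_{u'}\mu_A(u,u')}{\pi_\theta(u)} .$$
The numerator does not depend on $\theta$, and the denominator cancels the factor $\pi_\theta(u)$ in the density. Also $\sum_{x\in R_j}\ell_j(x)=\partial_\theta\log\pi_\theta(v)$ at $\theta=\theta_j$. Thus $\mathbb E[Z_j\mid\mathcal G_j]$ is a $\mathcal G_j$-measurable multiple of
$$\int_{-\Delta}^{\Delta}\big(\varphi(\theta)\,\partial_\theta\pi_\theta(v)+\varphi'(\theta)\,\pi_\theta(v)\big)\,d\theta=\big[\varphi(\theta)\pi_\theta(v)\big]_{-\Delta}^{\Delta}=0 .$$
This proves the claim.

Since $m\ge\Delta^{-2}\ge4$, we have $|Z_j|\le\chi_j(2n+2/\Delta)\le\frac32rm\,\chi_j$. Martingale differences are orthogonal, so $Z=\sum_jZ_j$ satisfies $\mathbb EZ^2\le K(\frac32rm)^2$. Except with probability $1/25$,
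$$|Z|\le7.5\,rm\sqrt K.\tag{6}$$

*Step 5 (contradiction).* Statements (2), (3), (4) and (6) hold together with probability at least $1-\frac1{40}-\frac1{100}-\frac1{50}-\frac1{25}>\frac78$. Work on this event, and suppose that at most $K/32$ answers are inaccurate.

Let $W$ be the total final score of the points in $I$. Each score is at most $\tau+2$. Since $\tau\ge15$,
$$W\le\frac{rm}4\cdot\frac{17}{15}\,\tau=4.25\sqrt{KNrm}.$$
Because $\varphi'(\theta)=-2\theta/\Delta^2$, we have $Z=W-2\Delta^{-2}\sum_j\chi_jb_j\theta_j$. Now (5), (6) and $rm\le N$ give
$$\frac K{8\Delta}\le W+|Z|\le12\sqrt{KNrm}.$$
Hence $K\le9216\,\Delta^2Nrm$, which contradicts (1).

**(ii) General mechanisms.** Draw independent uniform keys $\kappa(x)\in\{\pm1\}^k$ for $x\in[N]$, and let $\widetilde P$ be uniform on the $N$ points $(x,\kappa(x))$. Put $e_j(x)=\kappa_j(x)\sigma_j(x)$. Run Algorithm 1, but submit
$$\widetilde q_j(x,y)=y_j\,e_j(x)\,\mathbf 1\{x\notin M_t\}.$$
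Then $\widetilde q_j(x,\kappa(x))=q_j(x)$, so the correct answers are unchanged.

Condition on the sampled indices. The keys $\kappa(x)$ for $x\in I$ and the strings $e(x)$ for $x\notin I$ are independent and uniform, and they are independent of all $(\theta_j,\sigma_j,V_j)$. Regard them as extra coins of the mechanism. The sample and the full description of each $\widetilde q_j$ are determined by the sampled indices, these coins, the mask $M_t$, and the values of $q_j$ on $I$.

The mechanism is therefore local, and (i) applies. Averaging over the keys fixes one distribution and one analyst. ∎

### B.3 Proof of Theorem 4.3

Put $s=\alpha\sqrt k$ and $\Lambda=r\log(1+s/r)\le s$. If $\Lambda\le10^7\log(2k)$, Lemma A.1 already gives the theorem. Assume otherwise. It then suffices to prove $n_{\rm sc}=\Omega(\Lambda/\alpha^2)$.

*Step 1 (rounds and erasure depth).* We choose an integer $1\le r'\le r$ and a real $L\ge1$ with
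$$s\ge12r'e^{3L},\qquad r'L\ge\Lambda/500.\tag{7}$$

- If $s\ge12e^3r$, take $r'=r$ and $L=\frac13\log\frac{s}{12r}$. Since $(x/12)^2\ge1+x$ for $x\ge12e^3$, we have $r'L\ge\Lambda/6$.
- Otherwise take $L=1$ and $r'=\lfloor s/(12e^3)\rfloor$. Since $s\ge\Lambda>12e^3$, we have $r'\ge s/(24e^3)\ge\Lambda/500$.

*Step 2 (checking the hypotheses).* Let $m=\lceil L/\Delta^2\rceil$, $N=r'm$ and $B=\lfloor k/r'\rfloor$. The attack uses $k'=r'B\in[k/2,k]$ queries. We have $L\le m\Delta^2\le5L/4$, so $\gamma\ge e^{-5L}$. By (7) and $e^L\ge L^2$,
$$K\ge\frac{e^{-5L}k}8-1\ge\frac{18r'^2e^L}{\alpha^2}-1\ge\frac{17r'^2L^2}{\alpha^2}\ge10^4\Delta^2(r'm)^2 .$$
Also $N\le s/\alpha^2\le k$, because $s\ge1$. Therefore
$$N\alpha^2\ge\frac{r'L}{1024}\ge\frac{\Lambda}{512000}\ge19\log(2k)\ge2\log(100Nk').$$
So (1) holds with $r'$ rounds and $k'$ queries.

*Step 3 (conclusion).* Proposition 4.2(ii) rules out every $n\le r'm/4$. Finally, $r'm\ge\Lambda/(500\Delta^2)=\Omega(\Lambda/\alpha^2)$. ∎

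## C Vector queries and gradient descent

### C.1 Proof of Theorem 5.1

**Lower bound.** Put $H=T+\log(1/\varepsilon)$, and take
$$\alpha=200\varepsilon,\quad r=T,\quad m=\lceil\Delta^{-2}\rceil,\quad N=\lceil H/\varepsilon^2\rceil,\quad B=2\cdot10^7N .$$
Then $m\Delta^2\le5/4$, $\gamma\ge e^{-5}$ and $N\ge Tm$. Moreover,
$$K\ge\frac{e^{-5}TB}{8}\ge1.25\cdot10^4\,TN\ge10^4\Delta^2NTm .$$
Since $\log N\le3H$, we also have $2\log(100Nk)\le43+18H\le N\alpha^2$. Thus (1) holds.

Submit each batch as the single vector query $B^{-1/2}(q_j)_j$, and multiply the answer by $\sqrt B$ to obtain the scalar answers. If more than $K/32$ scalar answers are not $\alpha$-accurate, the $T$ squared Euclidean errors sum to more than
$$\frac{\alpha^2K}{32B}\ge\frac{e^{-5}\alpha^2T}{256}>T\varepsilon^2 .$$
So some vector answer is not $\varepsilon$-accurate. Proposition 4.2(ii) now gives $n_{\rm vec}>Tm/4=\Omega(T/\varepsilon^2)$.

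Part (i) of that proposition gives the following form, which we need in Appendix C.2.

> $(\ast)$ There are an absolute constant $c_1>0$ and a single randomized analyst on the uniform distribution over $[N]$ such that every natural mechanism with $n\le c_1T/\varepsilon^2$ answers all $T$ vector queries $\varepsilon$-accurately with probability at most $1/8$.

**Upper bound.** Split the sample into a holdout of size $n_0=\lceil600T/\varepsilon^2\rceil$ and $2T$ blocks of size $\lceil320/\varepsilon^2\rceil$. Given a query, compute its mean on the next unused block. Release this mean if it lies within $\varepsilon/2$ of the holdout mean, and otherwise retry with the next block. If the blocks run out, answer zero.

*Step 1 (the holdout stays accurate).* Condition on the blocks and the analyst's coins. The query at each check is determined by the outcomes of the earlier checks. So it belongs to a list of fewer than $4^T$ queries that does not depend on the holdout.

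For a fixed query, the expected holdout error is at most $n_0^{-1/2}\le\varepsilon/8$. By bounded differences, the error exceeds $\varepsilon/4$ with probability at most $e^{-n_0\varepsilon^2/128}$. Hence all holdout means on the list are $\varepsilon/4$-accurate, except with probability $4^Te^{-600T/128}\le1/25$. On this event every released mean is $3\varepsilon/4$-accurate.

*Step 2 (the blocks suffice).* On the same event, a block is rejected only if its own error exceeds $\varepsilon/4$. Each block is independent of the query on which it is used. By Markov's inequality for the squared error, it has such an error with probability at most $1/20$. So more than $T$ blocks have such an error with probability at most $1/10$. Running out of blocks requires more than $T$ rejections.

The mechanism therefore fails with probability at most $1/25+1/10<1/3$. ∎

### C.2 Proof of Theorem 5.3

For the upper bound, apply the natural mechanism above to the queries $z\mapsto\nabla f(w_t,z)$.

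For the lower bound, take the analyst of $(\ast)$ at accuracy $7\varepsilon$, and let $P$ be uniform on $[N]$. Suppose that $n\le c_1T/(7\varepsilon)^2$. We may assume $\|\hat g_t\|\le2$, since a longer answer is inaccurate and remains so after rescaling to length $2$.

*Step 1 (a tree of histories).* We build a finite rooted tree with $T+1$ levels. Each node $h$ has its own Euclidean block $E_h\cong\mathbb R\oplus\mathbb R^B$. Let $u_h$ be the unit vector of the first summand, and let $\iota_h$ be the embedding of the second. Distinct blocks are orthogonal. Let $E$ be the sum of all blocks, and let $E_{\le h}$ be the sum of the blocks on the path from the root to $h$.

Each node also has a *center* $v_h$. The root has center $0$. The children $g$ of a node $h$ have centers $v_g$ forming a finite $\varepsilon$-net inside
$$C_h=\{v\in E_{\le h}:\ \|v\|\le2,\ \langle v,u_h\rangle\le-\tfrac12\}.$$
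Child $g$ *encodes* the answer $a_g=-\iota_h^\top v_g$. The tree does not depend on the analyst's coins.

Now draw those coins. For $h$ in the first $T$ levels, let $q_h$ be the query that the analyst asks after receiving the answers encoded along the path to $h$. On the last level put $q_h=0$. Define
$$\xi_h(z)=u_h+\iota_hq_h(z),\qquad\bar\xi_h=\mathbb E_{z\sim P}\,\xi_h(z).$$
Then $\|\xi_h(z)\|\le\sqrt2$ and $v_h\perp E_h$.

*Step 2 (the loss).* Draw independent offsets $\beta_h$ uniformly from $[0,\varepsilon^2]$, and a uniformly random linear isometry $U:E\to\mathbb R^D$. Define
$$\Phi_h(y,z)=\langle v_h+\xi_h(z),y\rangle-\tfrac12\|v_h\|^2+\beta_h,\qquad f(w,z)=\frac\eta9\max_h\Phi_h\Big(\frac3\eta U^\top w,\,z\Big).$$
Piece $h$ has gradient $\frac13U(v_h+\xi_h(z))$, of norm at most $\sqrt6/3<1$. So $f$ is convex and $1$-Lipschitz. We write $y_t=3U^\top w_t/\eta$, and note that
$$\Phi_h(y,z)-\tfrac12\|y\|^2=-\tfrac12\|y-v_h\|^2+\langle\xi_h(z),y\rangle+\beta_h.\tag{8}$$

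*Step 3 (an ideal run).* Let $h_1$ be the root. At step $t$, give the oracle the values and gradients of piece $h_t$, whether or not that piece is active. Update $w_t$ with the oracle's answer. Then let $h_{t+1}$ be the child $g$ of $h_t$ that maximizes
$$\Psi_g=\langle v_g,y_{t+1}\rangle-\tfrac12\|v_g\|^2+\beta_g .$$

A natural mechanism can carry out this run. It uses $U$ and the offsets as its coins, reads $q_{h_t}$ only on the sample, and answers $a_{h_{t+1}}$ in round $t$. By $(\ast)$,
$$\Pr\big(\|a_{h_{t+1}}-q_{h_t}(P)\|\le7\varepsilon\text{ for all }t\le T\big)\le\tfrac18.\tag{9}$$

*Step 4 (margins and hidden blocks).* For $0<\delta\le\varepsilon$, let $\mathcal E$ be the event that the following hold at every step $t\le T$ of the ideal run.

- (a) The value $\Psi_{h_{t+1}}$ exceeds that of every sibling by more than $3\delta$.
- (b) The component of $y_{t+1}$ orthogonal to $E_{\le h_t}$ has norm at most $\delta$.

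The offsets of the children of $h_t$ have not been used when $y_{t+1}$ is computed. So any two of these children have values within $3\delta$ of each other with probability at most $6\delta/\varepsilon^2$. The tree is finite, so we can fix $\delta$ small enough that (a) fails at some step with probability at most $1/16$.

Up to the computation of $w_{t+1}$, the ideal run uses $U$ only through its restriction to $E_{\le h_t}$. We may therefore generate $U$ one visited block at a time. Given the history, the rest of $U$ is a uniformly random isometry into $(UE_{\le h_t})^\perp$. Since $\|3w_{t+1}/\eta\|\le6T$, the component in (b) has expected squared norm at most
$$\frac{36T^2\dim E}{D-\dim E}.$$
By Markov's inequality, we can fix $D$, independently of the oracle, so that (b) fails at some step with probability at most $1/16$. Hence $\Pr(\mathcal E)\ge7/8$.

*Step 5 (the real run follows the ideal run).* Work on $\mathcal E$. We show by induction that, if the answers before step $t$ are accurate, then
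$$\|y_t-v_{h_t}\|\le2\varepsilon,\quad\text{and }h_t\text{ uniquely maximizes }\Phi_h(y_t,z)\text{ for every }z.\tag{10}$$
In particular, $f(\cdot,z)$ is differentiable at $w_t$, and the real and ideal runs give the oracle the same input at step $t$.

For $t=1$ we have $y_1=0$. The root has nonnegative value, and every other piece has value at most $-1/8+\varepsilon^2<0$.

Now assume (10) at step $t$, and assume that $\hat g_t$ is accurate. Write $h=h_t$, $h'=h_{t+1}$ and $y=y_{t+1}$. Since $y=y_t-3U^\top\hat g_t$ and $3U^\top\nabla F(w_t)=v_h+\bar\xi_h$,
$$y=-\bar\xi_h+\rho,\qquad\|\rho\|\le5\varepsilon.\tag{11}$$

Let $\bar y$ be the projection of $y$ onto $E_{\le h}$. By (11), $\bar y\in C_h$, so some child of $h$ has its center within $\varepsilon$ of $\bar y$. For each child $g$,
$$\Psi_g=\tfrac12\|\bar y\|^2-\tfrac12\|\bar y-v_g\|^2+\beta_g .$$
The maximizer therefore satisfies $\|\bar y-v_{h'}\|^2\le3\varepsilon^2$. Together with (b), this gives $\|y-v_{h'}\|\le2\varepsilon$. It remains to compare $h'$ with the other pieces.

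- *Children of $h$.* By (b), each child $g$ has $|\Phi_g(y,z)-\Psi_g|=|\langle\xi_g(z),y\rangle|\le\sqrt2\,\delta$. By (a), $h'$ strictly beats its siblings for every $z$. Its value in (8) is at least $-2\varepsilon^2-\sqrt2\,\delta\ge-2\varepsilon$.

- *All other nodes $g$.* If $g$ is the root, then $\|y-v_g\|=\|y\|\ge1-5\varepsilon$. Otherwise $g$ has a parent $p\ne h$, with $\langle v_g,u_p\rangle\le-1/2$ and $|\langle y,u_p\rangle|\le5\varepsilon$. In both cases $\|y-v_g\|\ge1/2-5\varepsilon$.

  Next, $\langle\xi_g(z),\bar\xi_h\rangle$ is zero if $g\ne h$, and equals $1+\langle q_h(z),q_h(P)\rangle\ge0$ if $g=h$. So (11) gives $\langle\xi_g(z),y\rangle\le8\varepsilon$. The value of $g$ in (8) is therefore at most
  $$-\tfrac12\big(\tfrac12-5\varepsilon\big)^2+8\varepsilon+\varepsilon^2<-2\varepsilon .$$

This proves (10) at step $t+1$. It also gives $\|v_{h'}+\bar\xi_h\|\le7\varepsilon$, and hence
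$$\|a_{h_{t+1}}-q_{h_t}(P)\|\le7\varepsilon .$$

*Step 6 (conclusion).* If $\mathcal E$ holds and all $T$ gradients in the real run are accurate, then the event in (9) occurs. So the oracle is accurate throughout with probability at most $1/8+1/8=1/4$. By averaging, this remains true for some fixed choice of the analyst's coins, the offsets and $U$. That choice defines one convex $1$-Lipschitz loss on which the oracle does not succeed.

Finally, consider projection. As long as the answers are accurate, (11) gives $\|U^\top w_{t+1}\|\le2\eta/3$. True gradients lie in the range of $U$, so the component of $w_{t+1}$ orthogonal to that range has norm at most $\eta\varepsilon T$. If $\eta\le1/2$ and $\eta\varepsilon T\le1/2$, then $\|w_{t+1}\|<1$. Projection onto the unit ball is thus inactive until the first inaccurate answer, and the same bound holds for projected gradient descent. ∎
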